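# On the Capacity of Linear Relaying for Single-Destination Networks over Finite Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks over a finite field in which every relay applies a fixed linear map, of any block length, and only the destination decodes. The network has one destination and may contain broadcast, interference, cycles and correlated sources. Each received packet is independently replaced, with some probability, by a uniformly random one. When the destination, but no relay, learns which packets were corrupted, we find the exact capacity region of linear relaying in single-letter form. When no node learns this, which is the usual symmetric additive noise, the same cut expressions are accurate to within one bit per receiving port. They are therefore exact to first order for large fields or long packets.

The optimal relays keep a scheduled subspace of each packet and send random combinations of what they keep. The main contribution is the converse, which shows that no other linear processing does better. For wireline networks the answer is a maximum flow with gains. If the links are binary symmetric channels with crossover probabilities at most $\alpha$, such a flow gives the single-source linear capacity to within $O(\alpha)$. If every port has error probability at least $p>0$, the linear capacity decays exponentially in the number of hops, however many relays there are. With several destinations that learn the error locations, the problem contains linear multiple-unicast network coding.

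# 1 Introduction

Linear network coding is attractive because a single operation replaces routing, compression and protection against loss. A line of $L$ links shows where this may stop. Suppose each link spoils a packet with probability $p$. If the relays can see which packets are spoiled, they send random combinations of the others and the line carries $1-p$ packets per slot. If the damage is additive noise, a linear relay cannot tell good packets from bad ones, and plain forwarding carries about $(1-p)^L$. A linear relay can do much more than forward, however. It can add parities, compute syndromes, and mix symbols over long blocks. In a network with broadcast and interference, relays can also try to align or cancel one another's noise.

Ray, Effros, Médard, Koetter, Ho, Karger and Abounadi [1] propose end-to-end linear coding as a common framework for finite-field networks with erasures or additive noise. They close with two examples. In one, relays that do not decode outperform relays that do, and in the other the reverse holds. They leave open what end-to-end linear coding achieves on a general noisy network.

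In this paper we answer that question for networks with one destination and independent symmetric noise. The relays use linear maps fixed in advance, while the source encoders and the decoder are unrestricted. The answer is a cut condition. Across every cut, the number of clean dimensions that pass must cover both the information behind the cut and the noise admitted behind it. The only design choice is which subspace of each packet to admit. The condition is exact if the destination learns the error locations (Theorem 1). If it does not, the condition is accurate to within one bit per port (Theorem 2). We do not determine the exact value in this second case for a fixed alphabet.

Achievability is a linear form of noisy network coding [8]. The converse is the new part. From an arbitrary linear code we extract a rule for choosing subspaces. This rule depends on the error pattern, so no relay could follow it. We show that the dependence is monotone, and that monotone dependence never helps.

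Section 2 gives background and the model. Section 3 proves the main theorems. Sections 4 and 5 evaluate them for networks with broadcast and interference and for wireline networks, respectively. Section 6 treats multicast and concludes.

# 2 Background and Preliminaries

## 2.1 Background

Without noise, linear relays achieve the cut-set bound for multicast [2], for correlated sources [3], and for finite-field networks with broadcast and interference [4]. Dana et al. [5] and Lim, Kim and Chung [6] show that the cut-set bound is also achieved when signals are erased or faded and the destination knows the pattern. In those models a lost signal injects nothing into the network. For wireline networks of noisy links, decoding on every link is optimal [7], but decoding is not a linear operation.

Lim, Kim, El Gamal and Chung [8] introduce noisy network coding, whose rate is a cut value minus a penalty for forwarded noise. Yassaee and Aref [9] give a related scheme for correlated sources. Our code and its analysis are adapted from [4, 8]. Matching converses are known for a single layer of relays that do not know the codebook and reach the destination over bit pipes [10, 11]. The converse in [11] builds on Courtade and Weissman [12].

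Work on random errors in linear network coding mostly takes the end-to-end matrix channel as given and finds its capacity [13, 14]. For adversarial errors, Kim et al. [15] and Beemer, Kılıç and Ravagnani [16] exhibit networks on which linear relays are suboptimal. Losses that compound along a path also appear in secrecy problems whose relays lack randomness [17, 18], and in noisy circuits [19, 20]. We know of no earlier converse that matches an achievable rate over all linear relay maps in a general noisy network.

## 2.2 Preliminaries

Logarithms and entropies are to base $q$, and $h$ is the binary entropy function in that base.

A network has a finite node set $\mathcal V$, a destination $d\in\mathcal V$, and a finite set $\mathcal P$ of *ports*. Port $i$ belongs to one node and has width $m_i$. In slot $t$, each node $u\ne d$ sends a vector $X_u(t)$ over $\mathbb F_q$, and port $i$ delivers
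$$Y_i(t)=\sum_u G_{iu}X_u(t)+Z_i(t)\in\mathbb F_q^{m_i}. \tag{1}$$
The matrices $G_{iu}$ are arbitrary.

A pair $a=(i,t)$ is a *position*. It is *corrupted* with probability $p_i<1$ and *clean* otherwise. The noise $Z_a=Z_i(t)$ is uniform at a corrupted position and zero at a clean one. Positions are independent of one another and of the data. Thus each port is a symmetric additive noise channel on $\mathbb F_q^{m_i}$. We call the errors *located* if the destination is told the set $\mathcal E$ of corrupted positions, and *hidden* if no node is told.

A *cut* is a set $S\subseteq\mathcal V\setminus\{d\}$. We write $S^c=\mathcal V\setminus S$, let $\mathcal P(S)$ be the set of ports belonging to nodes of $S$, and put $G_{iS}=[G_{iu}]_{u\in S}$.

For a code of length $n$, node $v$ holds data $\mathbf U_v$ of one of two kinds.

- The data are independent messages, uniform over $\lceil q^{nR_v}\rceil$ values. We put $D(S)=R(S)=\sum_{v\in S}R_v$.
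- The data are $n$ i.i.d. samples of a finite-alphabet source $(U_v)_{v\in\mathcal V}$. We put $D(S)=H(U_S\mid U_{S^c})$.

In both cases $D$ is nondecreasing and supermodular.

In a *linear relaying code*,
$$X_u(t)=W_u(t)+\big(\text{a linear function of the outputs of $u$'s ports before slot } t\big),$$
where $W_u$ is an arbitrary function of $\mathbf U_u$. The coefficients may vary with $t$ but are fixed in advance. The decoder is arbitrary. The data are *deliverable* if, for a sequence of such codes with $n\to\infty$, the destination recovers all of them with error probability tending to 0.

# 3 Single-Destination Networks

## 3.1 The linear relaying region

A *filter* is a tuple $K=(K_i)_{i\in\mathcal P}$, where $K_i$ is a space of row vectors of length $m_i$. It lists the linear functions of $Y_i$ that are kept. For a cut $S$ and a set $e$ of corrupted ports, define
$$r(K,S,e)=\dim\sum_{i\notin\mathcal P(S),\ i\notin e}K_iG_{iS}.$$
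Let $E$ be the random set of ports corrupted in one slot, and put
$$\varphi_K(S)=\mathbb E\,r(K,S,E)-\sum_{i\in\mathcal P(S)}p_i\dim K_i. \tag{2}$$
The first term counts clean dimensions crossing the cut. The second counts noise dimensions admitted behind it. For a distribution $\sigma$ on the finite set of filters, let $\varphi_\sigma(S)=\sum_K\sigma(K)\varphi_K(S)$.

**Theorem 1** *Consider the single-destination network (1) with located errors. The data are deliverable by linear relaying if some $\sigma$ satisfies $D(S)<\varphi_\sigma(S)$ for every cut with $D(S)>0$. Conversely, if they are deliverable, then some $\sigma$ satisfies*
$$D(S)\le\varphi_\sigma(S)\quad\text{for every cut }S. \tag{3}$$
*In particular, the closure of the set of deliverable rate vectors is*
$$\mathcal R=\{R\ge0:\ \text{some }\sigma\text{ has }R(S)\le\varphi_\sigma(S)\text{ for every cut }S\}.$$

**Theorem 2** *Consider the same network with hidden errors, and let $\Delta=\sum_i h(p_i)$. Condition (3) remains necessary. The data are deliverable by linear relaying if some $\sigma$ satisfies $D(S)+\Delta<\varphi_\sigma(S)$ for every cut with $D(S)>0$.*

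The gap $\Delta$ is at most one bit per port, whatever the field and the widths.

When only one node $s$ has a message, define
$$\Phi=\max_\sigma\ \min_{S\ni s}\ \varphi_\sigma(S).$$
This is the value of a finite linear program. We write $\Phi(\mathbf p)$ to show its dependence on the error probabilities. With located errors, the linear capacity is exactly $\Phi$. With hidden errors we denote the linear capacity by $C_{\rm lin}$, and
$$\Phi-\Delta\le C_{\rm lin}\le\Phi. \tag{4}$$

## 3.2 The converse

Fix a linear relaying code of length $n$. The destination's whole observation has the form
$$y=\sum_u T_uW_u+\sum_a B_aZ_a$$
for fixed matrices $T_u$ and $B_a$. For a set $\mathcal F$ of positions, let $\mathcal N(\mathcal F)=\sum_{a\in\mathcal F}\operatorname{im}B_a$. For a cut $S$, let $\mathcal T_S=\sum_{u\in S}\operatorname{im}T_u$ and
$$\rho_S=\dim\big(\mathcal T_S+\mathcal N(\mathcal E)\big)-\dim\mathcal N(\mathcal E).$$

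Given $\mathcal E$ and $\mathbf U_{S^c}$, the vector $y$ lies in a coset of $\mathcal T_S+\mathcal N(\mathcal E)$. Given $\mathbf U_S$ as well, it is uniform on a coset of $\mathcal N(\mathcal E)$. Along a reliable sequence of codes, Fano's inequality therefore gives
$$nD(S)-o(n)\le I(\mathbf U_S;y\mid\mathbf U_{S^c},\mathcal E)\le\mathbb E\,\rho_S. \tag{5}$$

We bound the right side using three lemmas. The first says that whatever enters the network behind a cut must cross that cut. For a sequence $\xi=(\xi(1),\dots,\xi(n))$ of joint inputs of the nodes in $S$, define
$$\Lambda_S\,\xi=\sum_{t=1}^n\ \sum_{i\notin\mathcal P(S)}B_{(i,t)}G_{iS}\,\xi(t).$$

**Lemma 1** *The image of $\Lambda_S$ contains $\mathcal T_S$ and contains $\operatorname{im}B_{(i,t)}$ for all $i\in\mathcal P(S)$ and all $t$.*

*Proof:* By causality, the vectors $W$ and $Z$ determine a unique run of the network. Take a run in which they vanish outside $S$. Let $\xi$ be the inputs that the nodes of $S$ would send, with the same $W$ and $Z$, if all other nodes were kept silent. At the nodes of $S$, subtract the inputs and port outputs of this second run from those of the first. Leave the other nodes unchanged.

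By linearity, the result is a run of the full network with $W=0$, with no noise on $\mathcal P(S)$, and with noise $G_{iS}\xi(t)$ at each position $(i,t)$ with $i\notin\mathcal P(S)$. Its output at $d$ is $\Lambda_S\xi$. This output equals that of the first run. □

The next lemma removes the dependence of a filter on the error pattern. Without the monotonicity hypothesis it is false, since a rule that reacts to one loss by admitting another copy does better than a blind rule.

**Lemma 2** *Let $\omega=(\omega_1,\dots,\omega_N)$ have independent $\{0,1\}$-valued coordinates, and let $\omega'$ be an independent copy. For each $a$, let $L_a(\omega)$ be a subspace of a fixed finite-dimensional space. Suppose that $L_a(\omega)$ does not depend on $\omega_a$, and can only grow when a coordinate of $\omega$ changes from 0 to 1. Then*
$$\mathbb E\dim\sum_{a:\,\omega_a=1}L_a(\omega)\ \le\ \mathbb E\dim\sum_{a:\,\omega_a=1}L_a(\omega').$$

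*Proof:* In the arguments of the subspaces, replace $\omega_k$ by $\omega'_k$ for $k=1,\dots,N$ in turn. We show that no step lowers the expectation.

At step $k$, condition on all variables except $\omega_k$ and $\omega'_k$. Let $M_x$ be the sum of the terms with $a\ne k$ when the $k$th argument equals $x$. Then $M_0\subseteq M_1$, and the subspace $L=L_k$ does not depend on $x$. Put $g(x,0)=\dim M_x$ and $g(x,1)=\dim(M_x+L)$. The step changes $g(\omega_k,\omega_k)$ to $g(\omega_k',\omega_k)$. With $\theta=\Pr(\omega_k=1)$,
$$\begin{aligned}
\mathbb E\,g(\omega_k,\omega_k)-\mathbb E\,g(\omega'_k,\omega_k)&=\theta(1-\theta)\,[\,g(1,1)-g(1,0)-g(0,1)+g(0,0)\,]\\
&=\theta(1-\theta)\,[\,\dim(L\cap M_0)-\dim(L\cap M_1)\,]\le0.\qquad\square
\end{aligned}$$

A *chain* is a family of cuts that is totally ordered by inclusion.

**Lemma 3** *For every linear relaying code of length $n$ and every chain, there is a distribution $\sigma$ such that $\mathbb E\rho_S\le n\varphi_\sigma(S)$ for all cuts $S$ in the chain.*

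*Proof:* Order the positions so that, for each $S$ in the chain, all positions outside $S$ precede all positions in $S$. To do this, sort the nodes by the number of cuts of the chain that contain them. Let $\mathcal E_{<a}$ be the set of corrupted positions that precede $a$. For $a=(i,t)$, let $K_a$ be the annihilator of
$$\{z\in\mathbb F_q^{m_i}:\ B_az\in\mathcal N(\mathcal E_{<a})\}.$$
The following properties are immediate.

1. If $K_az=0$, then $B_az\in\mathcal N(\mathcal E_{<a})$.
2. $\dim K_a=\dim\mathcal N(\mathcal E_{<a}\cup\{a\})-\dim\mathcal N(\mathcal E_{<a})$.
3. $K_a$ does not depend on whether $a$ is corrupted, and it can only grow when a corrupted position is made clean.

Let $K(t)=(K_{(i,t)})_{i\in\mathcal P}$, and let $E(t)$ be the set of ports corrupted in slot $t$. Let $\sigma$ be the law of $K(t)$ when $t$ is uniform on $\{1,\dots,n\}$.

Fix $S$ in the chain, and let $\mathcal F$ be the set of corrupted positions outside $S$. It is an initial segment of $\mathcal E$. By property 2 and Lemma 1,
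$$\rho_S+\sum_{a\in\mathcal E\setminus\mathcal F}\dim K_a=\dim\big(\mathcal T_S+\mathcal N(\mathcal E)\big)-\dim\mathcal N(\mathcal F)\le\dim\big(\operatorname{im}\Lambda_S+\mathcal N(\mathcal F)\big)-\dim\mathcal N(\mathcal F).$$
The right side is the rank of $\Lambda_S$ modulo $\mathcal N(\mathcal F)$.

Suppose that $K_{(i,t)}G_{iS}\xi(t)=0$ at every clean position outside $S$. Then every term of $\Lambda_S\xi$ lies in $\mathcal N(\mathcal F)$. For a corrupted position this holds by definition. For a clean position $a$ it follows from property 1, because $\mathcal E_{<a}\subseteq\mathcal F$. Such sequences $\xi$ form a subspace of codimension $\sum_t r(K(t),S,E(t))$. Hence
$$\rho_S\le\sum_t r\big(K(t),S,E(t)\big)-\sum_{a\in\mathcal E\setminus\mathcal F}\dim K_a. \tag{6}$$

We now take expectations. By property 3, the last sum has mean $\sum_t\sum_{i\in\mathcal P(S)}p_i\,\mathbb E\dim K_{(i,t)}$.

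For the first sum, fix $t$ and let $\omega$ indicate the clean positions. Put $L_{(i,t)}=K_{(i,t)}G_{iS}$ for $i\notin\mathcal P(S)$, and $L_a=0$ for all other positions. By property 3, Lemma 2 applies. It gives
$$\mathbb E\,r\big(K(t),S,E(t)\big)\le\mathbb E\,r\big(K'(t),S,E(t)\big),$$
where $K'(t)$ has the law of $K(t)$ and is independent of $E(t)$. Thus the mean of the right side of (6) is at most $n\varphi_\sigma(S)$. □

The distribution in Lemma 3 depends on the chain. Submodularity lets us pass to one distribution that serves all cuts.

*Proof of the converse in Theorems 1 and 2:* Hidden errors cannot be easier to decode than located ones, so we assume the errors are located.

We first show that $\varphi_K$ is submodular. Fix $K$ and $e$, and take independent uniform inputs $X_u$. Attach to each node its input and the filtered noiseless outputs of its ports outside $e$. Then $r(K,S,e)$ is the joint entropy of the variables attached to $S^c$, minus the entropy of the inputs of $S^c$. The first term is submodular in $S$ and the second is modular. The penalty in (2) is also modular. Hence $\varphi_K$ is submodular, and so is $\varphi_K-D$.

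Suppose no $\sigma$ satisfies (3). By the minimax theorem, there are $\gamma>0$ and a distribution $\mu$ on cuts such that
$$\sum_S\mu(S)\,[\varphi_K(S)-D(S)]\le-\gamma\qquad\text{for every filter }K. \tag{7}$$
Let $\pi_v=\mu\{S:v\in S\}$. By Lovász [21], among all random sets with marginals $\pi$, the level set $\{v:\pi_v\ge\theta\}$ with $\theta$ uniform on $(0,1]$ minimizes the mean of every submodular function. We may therefore take $\mu$ in (7) to be supported on a chain.

By (5) and Lemma 3, for each code in a reliable sequence there is a $\sigma_n$ with $\varphi_{\sigma_n}(S)-D(S)\ge-o(1)$ on this chain. Averaging over $\mu$ contradicts (7) for large $n$. □

## 3.3 Linear joint source-channel coding

In the code that meets the converse, each node filters its receptions and sends random linear combinations of these and of its own data.

Draw $K$ from $\sigma$, independently of the noise, and represent each $K_i$ by a basis matrix. Let $\hat Z=(K_iZ_i)_{i\in\mathcal P}$ be the filtered noise in one slot. For a cut $S$, let $\hat G_S$ be the stack of the matrices $K_iG_{iS}$ over $i\notin\mathcal P(S)$. Let the syndrome $\Pi_S$ be the class of $(\hat Z_i)_{i\notin\mathcal P(S)}$ modulo $\operatorname{im}\hat G_S$. The destination's side information is $\Gamma=(K,E)$ for located errors and $\Gamma=K$ for hidden errors. Define
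$$\psi_\sigma(S)=\mathbb E\operatorname{rank}\hat G_S-H(\hat Z\mid\Pi_S,\Gamma).$$

**Lemma 4** *If $D(S)<\psi_\sigma(S)$ for every cut with $D(S)>0$, then the data are deliverable by linear relaying.*

*Proof:* See Appendix 1. □

*Proof of achievability in Theorems 1 and 2:* Given $K$ and $E=e$, the vector $\hat Z$ is uniform on a space of dimension $\sum_{i\in e}\dim K_i$. Its linear image $\Pi_S$ is uniform on a space of dimension
$$\sum_{i\in e\setminus\mathcal P(S)}\dim K_i+r(K,S,e)-\operatorname{rank}\hat G_S.$$
Subtracting and averaging gives $\psi_\sigma=\varphi_\sigma$ for located errors. Removing $E$ from $\Gamma$ raises the conditional entropy by at most $H(E)=\Delta$. Hence $\psi_\sigma\ge\varphi_\sigma-\Delta$ for hidden errors, and Lemma 4 applies in both cases.

Finally, if $R\in\mathcal R$ and $0<\delta<1$, then $(1-\delta)R$ satisfies the strict inequalities of Theorem 1. Since $\mathcal R$ is closed, the last claim of that theorem follows. □

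## 3.4 Source-network separation

**Corollary 1** *A source satisfies (3) for some $\sigma$ if and only if its Slepian-Wolf region $\{R: R(S)\ge H(U_S\mid U_{S^c})\text{ for all cuts }S\}$ meets $\mathcal R$.*

*Proof:* Frank's sandwich theorem [22] states that if a supermodular function lies below a submodular function, then a modular function lies between them. Apply it to $D\le\varphi_\sigma$, both of which vanish on the empty set. The other direction is immediate. □

Thus, with linear relays, one destination and located errors, compressing the sources first loses nothing, apart from boundary cases.

# 4 Networks with Broadcast and Interference

## 4.1 Long packets

Start from a network whose ports have width 1, with row vectors $g_{iS}$ in place of $G_{iS}$. Its *$M$-packet version* replaces every symbol by a packet of $M$ symbols. The matrices become $g_{iS}\otimes I_M$, and a corruption affects a whole packet. For large $M$, the optimization over subspaces reduces to a concave program with one variable per port.

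Let $Q_S$ be the random set of clean ports outside $S$. Let $g_{TS}$ be the matrix with rows $g_{iS}$, $i\in T$. Define
$$\Phi_\infty=\max_{\lambda\in[0,1]^{\mathcal P}}\ \min_{S\ni s}\left\{\mathbb E\min_{T\subseteq Q_S}\Big[\operatorname{rank}g_{TS}+\sum_{i\in Q_S\setminus T}\lambda_i\Big]-\sum_{i\in\mathcal P(S)}p_i\lambda_i\right\}.$$

**Theorem 3** *For one source, one destination and hidden errors, the $M$-packet network over any finite field satisfies*
$$M\Phi_\infty-3|\mathcal P|\le C_{\rm lin}\le M\Phi_\infty.$$

*Proof:* See Appendix 2. □

**Example 1:** A source broadcasts one symbol to two relays, each with error probability $p$. Each relay has a noiseless unit link to $d$. With full filters, the cuts containing $s$ and zero, one or two relays have values $1-p^2$, $2-2p$ and $2-2p$. No filter improves the first cut, so $\Phi=1-p^2$. This is the forwarding rate in [1, Example 2]. □

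**Example 2:** A source broadcasts one packet to three relays, each with error probability $1/2$. Each relay has its own link to $d$, with error probability $25/48$. Take $\lambda_i=1/2$ at the relays and $\lambda_i=1$ at $d$. The cuts containing $s$ and zero to three relays have values $33/48$, $35/48$, $34/48$ and $33/48$. Hence $\Phi_\infty\ge33/48$.

Now regard a packet as one symbol of $\mathbb F_{q^M}$, and require linearity over that field. A filter then admits some number $J$ of the three relay ports. The smallest cut gives $\Phi\le\mathbb E(1-2^{-J})\le(1+\mathbb EJ)/4$. The largest cut gives $\Phi\le23/16-\mathbb EJ/2$. Together these give $\Phi\le31/48$. For long packets, relays that are linear over the subfield therefore beat relays of any block length that are linear over the packet field. □

## 4.2 Deep networks

Draw an arc from $u$ to $v$ if $G_{iu}\ne0$ for some port $i$ of $v$. Let $L$ be the distance from $s$ to $d$, and let $m_d$ be the total width of the destination's ports. A *binary network* has $q=2$, all widths equal to 1, and hidden Bernoulli$(\alpha_i)$ noise with $\alpha_i<1/2$. This is (1) with $p_i=2\alpha_i$.

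**Theorem 4** *Consider a network with one source and one destination.*

*(a) If $p_i\ge p$ for every port, then $C_{\rm lin}\le\Phi\le m_d(1-p)^L$.*

*(b) A binary network satisfies $C_{\rm lin}\le\Phi\big((4\alpha_i(1-\alpha_i))_i\big)$. In particular, if $\alpha_i\ge\alpha$ for every port, then $C_{\rm lin}\le m_d(1-2\alpha)^{2L}$.*

*Proof:* See Appendix 2. □

The two decay bounds do not depend on the number of relays or on their bandwidth. On a line of binary symmetric channels, plain forwarding achieves at least $(1-2\alpha)^{2L}/(2\ln2)$, so the exponent in (b) is sharp.

# 5 Wireline Networks

## 5.1 Flows with gains

In a *wireline network*, each port $i$ is the end of a link that has $m_i$ input symbols of its own. We write $\operatorname{out}(S)$ for the links from $S$ to $S^c$. With $\lambda_i=\mathbb E\dim K_i$, which can be any number in $[0,m_i]$, definition (2) becomes
$$\varphi_\sigma(S)=\sum_{i\in\operatorname{out}(S)}(1-p_i)\lambda_i-\sum_{i\in\mathcal P(S)}p_i\lambda_i. \tag{8}$$

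**Theorem 5** *In a single-destination wireline network, a vector $R\ge0$ belongs to $\mathcal R$ if and only if there are numbers $0\le f_i\le m_i$ such that*
$$R_v+\sum_{i\text{ into }v}f_i\ \le\sum_{i\text{ out of }v}(1-p_i)f_i\qquad\text{for all }v\ne d. \tag{9}$$
*For a single source,*
$$\Phi=\min\Big\{\sum_{i:\,u\to v}m_i\,\big[(1-p_i)\pi_u-\pi_v\big]^+\ :\ \pi\ge0,\ \pi_s=1,\ \pi_d=0\Big\}. \tag{10}$$

*Proof:* Sum (9) over $v\in S$ and move all flow terms to the right. A link leaving $S$ contributes $(1-p_i)f_i$. A link inside $S$ contributes $-p_if_i$. A link entering $S$ contributes $-f_i\le-p_if_i$. Thus $R(S)\le\varphi_\sigma(S)$ with $\lambda=f$.

Conversely, suppose $R(S)\le\varphi_\sigma(S)$ for every cut. Give link $i$ the capacity $(1-p_i)\lambda_i$, and give each node $v\neq d$ the supply $R_v+\sum_{i\text{ into }v}p_i\lambda_i$. By (8), the supply in every cut is at most the capacity leaving it. By the max-flow min-cut theorem, an ordinary flow $x$ carries all supplies to $d$. Put $f_i=x_i/(1-p_i)\le\lambda_i$. Then
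$$\sum_{i\text{ out of }v}(1-p_i)f_i=R_v+\sum_{i\text{ into }v}\big[(1-p_i)f_i+p_i\lambda_i\big]\ge R_v+\sum_{i\text{ into }v}f_i.$$

For a single source, Theorem 1 shows that $\Phi$ is the largest rate in $\mathcal R$. Formula (10) is the linear programming dual of maximizing $R_s$ subject to (9), with all other rates zero. □

Condition (9) says that traffic grows by a factor $1/(1-p_i)$ on link $i$, and that no later relay can remove the added redundancy. Without noise, (10) is the minimum cut. For a line of unit links it gives $\prod_i(1-p_i)$, so the forwarding rate of [1, Example 3] is optimal among all fixed linear relays when errors are located.

## 5.2 Binary symmetric links

In a binary network with little noise, the gap $\Delta$ in (4) is of the same order as the loss being measured. For wireline networks we can determine this loss to first order.

**Theorem 6** *Fix a binary wireline network with one source and one destination, and let $\alpha=\max_i\alpha_i$. Let $F=\Phi\big((h(\alpha_i))_i\big)$ be the value of (10) with $p_i=h(\alpha_i)$. Then $C_{\rm lin}\ge F$. Moreover, $C_{\rm lin}\le F+O(\alpha)$ as $\alpha\to0$, with a constant that depends only on the number of links.*

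*Proof:* See Appendix 3. □

If all links have crossover probability $\alpha$ and $d$ is reachable from $s$, then $F$ falls short of the noiseless minimum cut by at least $h(\alpha)\sim\alpha\log(1/\alpha)$. The error term is therefore of smaller order than the loss.

# 6 Multicast and Conclusions

## 6.1 Multicast

Without noise, one linear code can serve several destinations whenever each could be served alone [2, 3]. With noise, each destination needs to be shielded from different errors, and the problem changes character.

Let $\mathcal G$ be a noiseless acyclic wireline network with distinct nodes $s_1,t_1,\dots,s_k,t_k$. Assume that no link enters an $s_j$ or leaves a $t_j$. Call $\mathcal G$ *linearly solvable* if there are linear codes of lengths $n\to\infty$ that simultaneously carry $n-o(n)$ symbols without error from each $s_j$ to $t_j$. This is the asymptotic linear multiple-unicast problem.

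Form $\mathcal G'$ by adding sources $u_1,\dots,u_k$, destinations $d_1,\dots,d_k$, and the following links of width 1:

- $u_j\to s_j$, with error probability $1/2$;
- $t_j\to d_j$, noiseless;
- $u_l\to d_j$ for all $l\ne j$, noiseless.

Every destination wants all $k$ messages and knows the error locations.

**Theorem 7** *Linear relaying codes for $\mathcal G'$ with located errors can approach the rates $(1/2,\dots,1/2)$ if and only if $\mathcal G$ is linearly solvable.*

*Proof:* See Appendix 3. □

An extension of Theorem 1 to several destinations would therefore solve the linear multiple-unicast problem.

## 6.2 Conclusions

For single-destination finite-field networks with independent symmetric noise, we have determined what fixed linear relays can achieve. The result is exact for located errors and accurate to one bit per port for hidden errors. To this accuracy, the best that a linear relay can do about noise is to decline part of its input. In wireline networks the admitted noise expands the traffic at each hop, and ordinary flows give way to flows with gains.

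The exact linear capacity for hidden errors over a fixed alphabet remains open. So does the case of noise that is correlated across ports, where Lemma 2 does not apply.

# Appendix 1

**Proof of Lemma 4:**
We use $b$ blocks of $n$ slots, for a code of length $nb$. The filters $K(t)$ are drawn i.i.d. from $\sigma$ as part of the code. Write each node's data injectively as a vector over $\mathbb F_q$. The *record* of node $v$ before block $j$ consists of its data and the filtered outputs $K_i(t)Y_i(t)$ of its ports in all earlier blocks. In block $j$, the node sends $A_{v,j}$ times its record. All entries of the matrices $A_{v,j}$ are independent and uniform.

We use typical sets as in [23], so typical sequences contain no letter of probability zero. Given $\delta>0$, we take the typicality parameter small enough for the counts below. A *hypothesis* consists of:

- a data tuple $\mathbf u'$, which must be typical in the case of sources;
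- filtered noise blocks $\hat z'_1,\dots,\hat z'_b$, each jointly typical with the side information $\Gamma$ of its block.

A hypothesis determines a run of the network, and hence all records. The destination finds a hypothesis that reproduces its own final record and outputs $\mathbf u'$. For fixed $b$, the true data and noise form a hypothesis with probability tending to 1. Condition on such a realization $(\mathbf u,\hat z,\Gamma)$, so that only the matrices are random.

For a hypothesis with $\mathbf u'\ne\mathbf u$, let $S_j$ be the set of nodes whose records before block $j$ differ between the true and hypothetical runs. Then
$$\emptyset\ne S_1\subseteq S_2\subseteq\dots\subseteq S_{b+1},$$
and the hypothesis can cause an error only if $d\notin S_{b+1}$. There are at most $(b+2)^{|\mathcal V|}$ such sequences of cuts. Fix one, and write $J=S_1$.

At most $q^{nb(D(J)+\delta)}$ admissible tuples $\mathbf u'$ differ from $\mathbf u$ exactly on $J$, and there are none if $D(J)=0$. Assume $D(J)>0$ and fix $\mathbf u'$. Let $N_j$ be the number of typical prefixes $(\hat z'_1,\dots,\hat z'_j)$ that produce $S_1,\dots,S_{j+1}$, with $N_0=1$. With $m=\sum_im_i$, we always have $N_j\le q^{nm}N_{j-1}$.

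Suppose that $S_{j+1}=S_j=S$. Condition on the matrices of earlier blocks, and take a prefix counted in $N_{j-1}$. The difference $\xi$ between the hypothetical and true inputs in block $j$ is uniform on the input space of $S$ and zero elsewhere. The nodes outside $S$ see no difference only if
$$\hat G_S(t)\,\xi(t)=\big(\hat z_i(t)-\hat z'_i(t)\big)_{i\notin\mathcal P(S)}\qquad\text{for all $t$ in block }j.$$
This requires $\hat z'_j$ to have the same syndrome sequence as $\hat z_j$. At most $q^{n(H(\hat Z\mid\Pi_S,\Gamma)+\delta/2)}$ typical sequences do. For each of them, the equations hold with probability
$$q^{-\sum_t\operatorname{rank}\hat G_S(t)}\le q^{-n(\mathbb E\operatorname{rank}\hat G_S-\delta/2)}.$$
Hence $\mathbb EN_j\le q^{-n(\psi_\sigma(S)-\delta)}\,\mathbb EN_{j-1}$.

Let $\gamma>0$ be the least value of $\psi_\sigma(S)-D(S)$ over cuts with $D(S)>0$, and take $\delta<\gamma/2$. Since $S_j\supseteq J$, we have $\psi_\sigma(S_j)\ge D(J)+\gamma$. The cut changes in at most $|\mathcal V|$ blocks. The expected number of misleading hypotheses with the given sequence of cuts is therefore at most $q^{n\kappa}$, where
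$$\begin{aligned}\kappa&=b(D(J)+\delta)-(b-|\mathcal V|)(D(J)+\gamma-\delta)+|\mathcal V|m\\&=-b(\gamma-2\delta)+|\mathcal V|\,(D(J)+\gamma-\delta+m).\end{aligned}$$
For large $b$, this is negative for every $J$. Letting $n\to\infty$, the error probability averaged over codes tends to 0. Some fixed choice of filters and matrices does at least as well. □

# Appendix 2

**Proof of Theorem 3:**
Let $Q$ be the set of clean ports outside $S$ when the corrupted set is $e$. For every filter and every $T\subseteq Q$,
$$r(K,S,e)\le M\operatorname{rank}g_{TS}+\sum_{i\in Q\setminus T}\dim K_i.$$
Average over $K\sim\sigma$, put $\lambda_i=\mathbb E\dim K_i/M$, and minimize over $T$. This gives $\Phi\le M\Phi_\infty$.

For the other direction, take a maximizing $\lambda$. Let the $K_i$ be the row spaces of independent uniform $\lfloor\lambda_iM\rfloor\times M$ matrices. Fix $S$ and $e$, and put
$$c=\min_{T\subseteq Q}\Big[\operatorname{rank}g_{TS}+\sum_{i\in Q\setminus T}\lambda_i\Big].$$
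Let $Ml$ be the input dimension of $S$. Let $\mathcal K$ be the set of inputs $\xi$ with $K_i(g_{iS}\otimes I_M)\xi=0$ for all $i\in Q$, so that $r(K,S,e)=Ml-\log|\mathcal K|$.

Classify the inputs by the set $T$ of ports $i\in Q$ at which $(g_{iS}\otimes I_M)\xi=0$. At most $q^{M(l-\operatorname{rank}g_{TS})}$ inputs have a given $T$. Each of them lies in $\mathcal K$ with probability $q^{-\sum_{i\in Q\setminus T}\lfloor\lambda_iM\rfloor}$. Thus
$$\mathbb E|\mathcal K|\le2^{|\mathcal P|}\,q^{Ml-Mc+|\mathcal P|}.$$
Jensen's inequality gives $\mathbb E\,r(K,S,e)\ge Mc-2|\mathcal P|$. Since $\dim K_i\le\lambda_iM$, we get $\Phi\ge M\Phi_\infty-2|\mathcal P|$. The theorem follows from (4) and $\Delta\le|\mathcal P|$. □

**Proof of Theorem 4:**
(a) Take an optimal $\sigma$. For $1\le k<L$, let $A_k$ be the sum of $\mathbb E\dim K_i$ over the ports of nodes at distance $k$ from $s$. Put $A_L=m_d$.

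For $k<L$, use the cut formed by the nodes at distance less than $k$. Outside this cut, only nodes at distance $k$ hear it. For $k=L$, use the cut $\mathcal V\setminus\{d\}$. Bounding $r$ by the sum of the dimensions of the clean filters gives
$$x_k:=\Phi+p\,(A_1+\dots+A_{k-1})\le(1-p)A_k,\qquad1\le k\le L.$$
Hence $x_{k+1}=x_k+pA_k\ge x_k/(1-p)$ for $k<L$. It follows that $\Phi=x_1\le(1-p)^{L-1}x_L\le(1-p)^Lm_d$.

(b) We use the strong data processing inequality for the binary symmetric channel, in the manner of [19, 20]. It states that if $X$ is binary and $Z\sim$ Bernoulli$(\alpha)$ is independent of $(U,X)$, then $I(U;X+Z)\le(1-2\alpha)^2I(U;X)$.

Replace the noise at the positions, one at a time, by located errors of probability $4\alpha_i(1-\alpha_i)=1-(1-2\alpha_i)^2$. Consider the step at $a=(i,t)$, and let $O$ be the error indicators revealed in earlier steps. If $B_a=0$, nothing changes. Otherwise choose coordinates in which $B_a$ is the last unit vector. Then $y=(\bar y,x+Z_a)$, where $Z_a$ is independent of $(\mathbf U_s,O,\bar y,x)$. Therefore
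$$I(\mathbf U_s;y\mid O)\le I(\mathbf U_s;\bar y\mid O)+(1-2\alpha_i)^2\,I(\mathbf U_s;x\mid O,\bar y).$$
The right side is exactly the mutual information after the replacement.

Thus a deliverable rate $R$ satisfies $nR-o(n)\le\mathbb E\rho_S$ for all $S\ni s$, with the mean taken under the new error probabilities. For the other cuts, $D(S)=0\le\mathbb E\rho_S$. The rest of Section 3.2 uses only these inequalities, which proves the first claim. The second follows from (a). □

# Appendix 3

**Proof of Theorem 6:**
Let the filter admit link $i$ with probability $\lambda_i$. The rank of $\hat G_S$ is the number of admitted links in $\operatorname{out}(S)$. The syndrome $\Pi_S$ reveals exactly the noise on the admitted links that have both ends outside $S$. Hence $\psi_\sigma(S)$ equals (8) with $p_i=h(\alpha_i)$, and Lemma 4 gives $C_{\rm lin}\ge F$.

For the upper bound, fix a code of length $n$. Let $B_i$ be the matrix with columns $B_{(i,1)},\dots,B_{(i,n)}$, and let $k_i\le n$ be its rank. Let $N_i=\sum_tB_{(i,t)}Z_i(t)$. We claim that if $N$ is any sum of terms $N_j$ with distinct $j\ne i$, then
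$$H(N+N_i)-H(N)\ge k_ih(\alpha_i)-O(n\alpha). \tag{11}$$

Assume $k_i>0$. Adding independent noise cannot lower entropy, so it suffices to keep only $k_i$ linearly independent columns of $B_i$. Choose coordinates $N=(\bar N,N')$, with $N'\in\mathbb F_2^{k_i}$, in which these columns are the unit vectors of the second component. Put $\eta=H(N'\mid\bar N)$, so that $\eta\le H(N)\le n|\mathcal P|h(\alpha)$.

Mrs. Gerber's lemma of Wyner and Ziv ([24]; see also [23]) states that $x\mapsto h(\alpha_i*h^{-1}(x))$ is convex, and that
$$H(N'+Z\mid\bar N)\ge k_i\,h\big(\alpha_i*h^{-1}(\eta/k_i)\big)$$
for independent i.i.d. Bernoulli$(\alpha_i)$ noise $Z$. Here $*$ is binary convolution. The left side of (11) is therefore at least $k_ih(\alpha_i)-k_i\ell(\eta/k_i)$, where
$$\ell(x)=h(\alpha_i)+x-h\big(\alpha_i*h^{-1}(x)\big).$$
The function $\ell$ is concave, with $\ell(0)=0$ and $\ell\le h(\alpha_i)=\ell(1)$, so it is nondecreasing. Put $\beta=2|\mathcal P|\alpha$. For small $\alpha$ we have $|\mathcal P|h(\alpha)\le h(\beta)$, and hence
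$$k_i\,\ell(\eta/k_i)\le n\,\ell(\eta/n)\le n\,\ell(h(\beta)).$$
For independent bits $Z\sim$ Bernoulli$(\alpha_i)$ and $Z'\sim$ Bernoulli$(\beta)$, we have $\ell(h(\beta))=H(Z\mid Z+Z')$. The event $Z+Z'=1$ contributes at most $\alpha+\beta$ to this entropy. The event $Z+Z'=0$ contributes at most $h(\alpha\beta)$, by concavity of $h$. Both are $O(\alpha)$, which proves (11).

Now take a cut $S\ni s$. Let $N^\circ$ be the sum of the $N_i$ over links with both ends outside $S$. By Lemma 1, $y-N^\circ$ lies in a fixed coset of $\sum_{i\in\operatorname{out}(S)}\operatorname{im}B_i$. Thus
$$I(\mathbf U_s;y)\le\sum_{i\in\operatorname{out}(S)}k_i+H(N^\circ)-H\Big(\sum_iN_i\Big).$$
Add the terms $N_i$ with $i\in\operatorname{out}(S)\cup\mathcal P(S)$ to $N^\circ$ one at a time, applying (11) at each step. This shows that $I(\mathbf U_s;y)/n$ is at most $O(\alpha)$ plus the value of (8) at $p_i=h(\alpha_i)$ and $\lambda_i=k_i/n$. The same $\lambda$ serves every cut. Fano's inequality now gives $C_{\rm lin}\le F+O(\alpha)$. □

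**Proof of Theorem 7:**
Suppose $\mathcal G$ is linearly solvable. Use its code, block after block, to carry $n-o(n)$ of every $n$ symbols received at $s_j$ to $t_j$, and forward them to $d_j$. Since errors are located, $d_j$ sees an erasure channel from $u_j$ of capacity $1/2-o(1)$. It receives the other messages over the direct links.

Conversely, take reliable codes for $\mathcal G'$ with lengths $n\to\infty$ and all rates tending to $1/2$. Let $A_{jl}$ be the $n\times n$ transfer matrix from the outputs of the link into $s_l$ to the outputs of the link $t_j\to d_j$. Fix $j$. Let $\mathcal N'$ be the span of the corrupted columns of the matrices $A_{jl}$ with $l\ne j$. Let $\mathcal N$ be the span of $\mathcal N'$ and the corrupted columns of $A_{jj}$. The direct links into $d_j$ depend only on the other messages. Conditioning on those messages, the argument for (5) gives
$$n/2-o(n)\le\mathbb E\big[\dim(\operatorname{im}A_{jj}+\mathcal N)-\dim\mathcal N\big].$$

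Given $\mathcal N'$, choose columns of $A_{jj}$ that form a basis of its image modulo $\mathcal N'$. There are at most $\min\{\operatorname{rank}A_{jj},\,n-\dim\mathcal N'\}$ of them. The clean ones among them span the image modulo $\mathcal N$, and each is clean with probability $1/2$. Hence $\operatorname{rank}A_{jj}\ge n-o(n)$ and $\mathbb E\dim\mathcal N'=o(n)$. For $l\ne j$ we also have $\mathbb E\dim\mathcal N'\ge\frac12\operatorname{rank}A_{jl}$, so $\operatorname{rank}A_{jl}=o(n)$.

It follows that, for each $l$, the space $\bigcap_{j\ne l}\ker A_{jl}$ has a subspace of dimension $n-o(n)$ on which $A_{ll}$ is injective. In $\mathcal G$, let $s_l$ treat a message from this subspace as its received sequence, and let all nodes keep their linear maps. Then each $t_j$ can compute $A_{jj}$ times the message of $s_j$, with no interference, and so recover that message. Hence $\mathcal G$ is linearly solvable. □

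# References

[1] S. Ray, M. Effros, M. Médard, R. Koetter, T. Ho, D. Karger and J. Abounadi, "On separation, randomness and linearity for network codes over finite fields," arXiv:cs/0603022, 2006.

[2] S.-Y. R. Li, R. W. Yeung and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[3] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[4] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: a deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi and M. Effros, "Capacity of wireless erasure networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] S. H. Lim, Y.-H. Kim and S.-Y. Chung, "Deterministic relay networks with state information," arXiv:0905.3086, 2009.

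[7] R. Koetter, M. Effros and M. Médard, "A theory of network equivalence, Part I: point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] M. H. Yassaee and M. R. Aref, "Slepian-Wolf coding over cooperative relay networks," arXiv:0910.3509, 2009.

[10] Y. Tian and A. Yener, "Relaying for multiuser networks in the absence of codebook information," arXiv:1201.1941, 2012.

[11] I. Estella Aguerri, A. Zaidi, G. Caire and S. Shamai, "On the capacity of cloud radio access networks with oblivious relaying," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] D. Silva, F. R. Kschischang and R. Kötter, "Communication over finite-field matrix channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

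[14] S. R. Blackburn and J. Claridge, "The capacity of a finite field matrix channel," arXiv:2210.14100, 2022.

[15] S. Kim, T. Ho, M. Effros and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] A. Beemer, A. B. Kılıç and A. Ravagnani, "Network decoding," arXiv:2205.14655, 2022.

[17] A. Papadopoulos, L. Czap and C. Fragouli, "Secret message capacity of a line network," arXiv:1407.1922, 2014.

[18] N. Cai and M. Hayashi, "Secure network code for adaptive and active attacks with no-randomness in intermediate nodes," arXiv:1712.09035, 2017.

[19] W. S. Evans and L. J. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[20] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[21] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

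[22] A. Frank, "An algorithm for submodular functions on graphs," *Annals of Discrete Mathematics*, vol. 16, 1982.

[23] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[24] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
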